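# Tight Generalization Bounds for Graph Multiview Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Graph multiview canonical correlation analysis (GMCCA) learns projections on which several views of the same sources agree. For $N$ bounded i.i.d. samples, Chen, Wang, and Giannakis proved that the disagreement on unseen data exceeds its training value by $O(N^{-1/2})$. This paper determines the worst-case gap up to a universal constant, jointly in the sample size, the numbers of views and components, the training error, and the confidence level. Boundedness is relaxed to a moment condition of any order $p\in[2,\infty]$ on the energy of the views. For small training error, the rate is $N^{1/p-1}$ for finite $p$, and $(\ln N)/N$ for bounded views. Matching lower bounds, logarithms included, are attained by GMCCA solutions. A further bound shows that a structured graph can make the gap polynomially smaller than this worst case. The main bound also covers dual and kernel GMCCA.

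**Index Terms**—Canonical correlation analysis, multiview learning, Laplacian regularization, generalization bounds, heavy tails.

## I. Introduction

Sensor networks, genomic studies, and social platforms often record several descriptions of each entity. Canonical correlation analysis (CCA) [2] and its multiview extensions [3] extract what these descriptions share. GMCCA [1] additionally asks the shared representation to be smooth over a graph. Its statistical guarantee [1, Th. 1] extends the two-view Rademacher analysis of [4], [5]. That guarantee requires bounded data, does not improve when the training views agree closely, and comes with no converse.

Other analyses of kernel CCA address consistency and excess risk for two views [6], [7]. Closer to the present question are optimistic bounds, which tighten as the training error falls. Those of [8], [9] require bounded losses and carry a cubed logarithm, while the sharper ones of [10] concern Gaussian features. Dimension-free matrix Bernstein inequalities [11], [12] give a single logarithm for bounded views, but multiply the confidence term by a factor that grows with the numbers of views and components.

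For unbounded losses, relative deviation bounds appear in [13], and PAC-Bayes rates interpolating between $N^{-1/2}$ and $N^{-1}$ in [14]. Heavy-tailed covariance matrices are treated in [15] under moment equivalence, and in [16] in the operator norm. To our knowledge, the order of the GMCCA gap has not been determined, even for bounded views.

This paper determines that order. Consider $M$ views and $d$ components, let $r=(M-1)d$, and let $R$ and $B$ be the data and loading norms of [1]. For bounded views, training error $\ell RB$, $r\le N$, and $\sqrt r\,\ell\le1$, the worst-case gap at confidence $1-\delta$ has order
$$
RB\left[\sqrt{\frac{\ell}{N}\Big(\sqrt r\ln\frac{e}{\sqrt r\,\ell}+\ln\frac1\delta\Big)}+\frac1N\Big(\sqrt r\ln\frac{eN}{r}+\ln\frac1\delta\Big)\right].
$$
For small $\ell$ this improves polynomially on [1], and it removes the logarithmic losses of the best general-purpose bounds. Theorems 1 and 2 give the corresponding answer for every moment order $p\ge2$, without any moment equivalence. Theorem 3 goes below the worst case by using the graph and the form of the GMCCA solution.

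*Notation*: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\dagger$ the pseudoinverse, and $\langle A,A'\rangle=\mathrm{Tr}(A^\top A')$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $0^0=1$.

## II. Preliminaries

Let $\check s_1,\dots,\check s_N$ be independent sources, and let $\mathcal D$ be the average of their laws. View $m$ is a fixed map $\psi_m$ into $\mathbb R^{D_m}$, and $X_m$ has columns $\psi_m(\check s_n)$. Given a graph Laplacian $L_{\mathcal G}$ and $\gamma\ge0$, GMCCA solves
$$
\min_{\{U_m\},\ SS^\top=I}\ \sum_{m=1}^M\|U_m^\top X_m-S\|_F^2+\gamma\,\mathrm{Tr}(SL_{\mathcal G}S^\top)\tag{1}
$$
over $U_m\in\mathbb R^{D_m\times d}$ and $S\in\mathbb R^{d\times N}$. Let $P$ be the sum of the orthogonal projectors onto the row spaces of the $X_m$. Up to a rotation, the rows of an optimal $\hat S$ are $d$ leading eigenvectors of $P-\gamma L_{\mathcal G}$. The minimum-norm optimal loadings are $\hat U_m=(X_mX_m^\top)^\dagger X_m\hat S^\top$.

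For any loadings, define the disagreement, its training value, and the gap by
$$
g(\check s)=\sum_{m<m'}\|U_m^\top\psi_m(\check s)-U_{m'}^\top\psi_{m'}(\check s)\|^2,\qquad
\bar g_N=\frac1N\sum_ng(\check s_n),\qquad \Delta=\mathbb Eg-\bar g_N .
$$
Here $\mathbb Eg$ is taken over a fresh $\check s\sim\mathcal D$. With $\kappa_m=\|\psi_m\|^2$, put
$$
\varrho^2=\sum_{m<m'}(\kappa_m+\kappa_{m'})^2,\qquad
B_U^2=\sum_{m<m'}\|U_m^\top U_m+U_{m'}^\top U_{m'}\|_F^2 .
$$
For i.i.d. sources, $\varrho\le R$, and $B_U\le B$, it is shown in [1] that with probability at least $1-\delta$,
$$
\Delta\le3RB\sqrt{\frac{\ln(2/\delta)}{2N}}+\frac{4B}N\Big(\sum_n\varrho^2(\check s_n)\Big)^{1/2}.\tag{2}
$$

Two published facts will be used for the upper bound.

**F1** [17, Lemma 3.4]. Independent bounded symmetric matrices $H_n$ satisfy $\mathbb E\,\mathrm{Tr}\exp(\sum_nH_n)\le\mathrm{Tr}\exp(\sum_n\ln\mathbb Ee^{H_n})$.

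**F2** [18, Cor. 3]. Let $W$ be a bounded function of independent variables, and let $W^{(n)}$ be its value after the $n$th variable is resampled. Suppose $\sum_n\mathbb E'(W-W^{(n)})_+^2\le c$ almost surely, where $\mathbb E'$ averages over the resampling. Then $\Pr(W>\mathbb EW+2\sqrt{cx})\le e^{-x}$ for all $x>0$.

## III. Generalization Bound of GMCCA

As in [1], [4], we write $g$ as a linear form, but we keep track of its positivity and rank. Let $z_{mm'}$ stack $\psi_m$ and $\psi_{m'}$, and let $V_{mm'}$ stack $U_m$ and $-U_{m'}$. Form the block-diagonal matrices $Z$ and $Q$ with blocks $z_{mm'}z_{mm'}^\top$ and $V_{mm'}V_{mm'}^\top$, for $m<m'$. Both are positive semidefinite, and
$$
g=\langle Q,Z\rangle,\quad\|Z\|_F=\varrho,\quad\|Q\|_F=B_U,\quad
\mathrm{Tr}\,Q\le\sqrt{Mr/2}\,B_U,\quad\|Z\|\le\sqrt{2/M}\,\varrho.\tag{3}
$$
The trace bound holds because $Q$ has rank at most $Mr/2$. The last bound holds because, for every pair,
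$$
\varrho^2\ge(\kappa_m+\kappa_{m'})^2+(M-2)(\kappa_m^2+\kappa_{m'}^2)\ge\tfrac M2(\kappa_m+\kappa_{m'})^2 .
$$

The following lemma exploits the trace and Frobenius constraints together. Its use of $e^x-x-1$ to eliminate the dimension is due to Hsu, Kakade, and Zhang [11]. The duality step parallels the change of measure in PAC-Bayes analysis.

**Lemma 1.** *Let $Z_n\succeq0$ be independent, with $\|Z_n\|\le b$ and $\frac1N\sum_n\mathbb E\|Z_n\|_F^2\le\sigma^2$. Set $\Sigma=\frac1N\sum_n\mathbb EZ_n$ and $Y=\Sigma-\frac1N\sum_nZ_n$. For $T,L>0$, let*
$$
\mathcal Q(L)=\{Q\succeq0:\ \|Q\|_F\le1,\ \mathrm{Tr}\,Q\le T,\ \langle Q,\Sigma\rangle\le L\}.
$$
*Then, with $w=bTL$,*
$$
\mathbb E\sup_{Q\in\mathcal Q(L)}\langle Q,Y\rangle\le\sqrt{\frac{3w\ln(1+\sigma^2/w)}N}.
$$

*Proof.* Let $\Gamma=\frac1N\sum_n\mathbb EZ_n^2$, so that $\Gamma\preceq b\Sigma$ and $\mathrm{Tr}\,\Gamma\le\sigma^2$. For $\theta>0$, put $H=N\theta Y-N\theta^2\Gamma/2$. Positivity of $Z_n$ gives
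$$
\ln\mathbb Ee^{-\theta Z_n}\preceq\mathbb Ee^{-\theta Z_n}-I\preceq-\theta\,\mathbb EZ_n+\theta^2\mathbb EZ_n^2/2 .
$$
Apply F1 with the deterministic part of $H$ as one summand. Monotonicity of the trace exponential yields $\mathbb E\,\mathrm{Tr}\,e^H\le\mathrm{Tr}\,I$. For $\phi(x)=e^x-x-1$, it follows that
$$
\mathbb E\,\mathrm{Tr}\,\phi(H)\le-\mathbb E\,\mathrm{Tr}\,H\le N\theta^2\sigma^2/2 .
$$

For real $x$ and $y\ge0$, convex duality and concavity of the logarithm give
$$
xy\le\phi(x)+\int_0^y\ln(1+z)\,dz\le\phi(x)+y\ln(1+y/2).
$$
Let $q_i$ be the diagonal entries of $Q\in\mathcal Q(L)$ in an eigenbasis of $H$. They satisfy $q_i\ge0$, $\sum q_i\le T$, and $\sum q_i^2\le1$. Thus, for $c>0$,
$$
\langle Q,H\rangle\le\frac{\mathrm{Tr}\,\phi(H)}c+\sum_iq_i\ln\Big(1+\frac{cq_i}2\Big)\le\frac{\mathrm{Tr}\,\phi(H)}c+T\ln\Big(1+\frac c{2T}\Big).
$$
The second step is Jensen's inequality with weights $q_i/T$, the remaining weight being placed at zero. Take $c=2\sigma^2/(bL)$ and use $\langle Q,\Gamma\rangle\le bL$ to obtain
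$$
\mathbb E\sup_Q\langle Q,Y\rangle\le\frac34\theta bL+\frac{T\ln(1+\sigma^2/w)}{N\theta}.
$$
Minimizing over $\theta$ completes the proof. ∎

To state the main result, fix $p\in[2,\infty]$ and $\delta\in(0,1)$. Let $u=\ln(1/\delta)$ and $\alpha=(p-2)/(p-1)$, with $\alpha=1$ for $p=\infty$. Define
$$
\Lambda(z)=\min\{p-1,\ \ln(e/z)\},\qquad h(z)=z\Lambda(z)\qquad(0<z\le1),
$$
and set $h(0)=0$ and $h(z)=1$ for $z>1$. The function $h$ is nondecreasing, while $h(z)/z$ is nonincreasing. The rate function is
$$
\Phi(\ell)=\sqrt{\frac{h\big((\sqrt r\,\ell)^\alpha\big)}N}+\frac{h\big((r/N)^{1/2-1/p}\big)}{\sqrt N}+\sqrt{\frac{\ell^\alpha u}N}+\Big(\frac uN\Big)^{1-1/p}.\tag{4}
$$

**Theorem 1.** *Assume that i) the sources are independent; and ii) $\|\varrho\|_{L^p(\mathcal D)}\le R$ for some $R>0$. With probability at least $1-\delta$, simultaneously for all loadings and all positive $B\ge B_U$,*
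$$
\mathbb Eg\le\bar g_N+C\,RB\,\Phi\Big(\frac{\bar g_N}{RB}\Big),\tag{5}
$$
*where $C$ is a universal constant. For $p=2$, the same statement holds with*
$$
\mathbb Eg\le\bar g_N+RB\,\frac{1+2\sqrt u}{\sqrt N}.\tag{6}
$$
*In particular, the bounds apply to the solutions of (1), even when the graph, $\gamma$, and $B$ depend on the data.*

*Proof.* Divide $Z$ by $R$ and $Q$ by $B$, so that $R=B=1$. Use the notation of Lemma 1 with $Z_n=Z(\check s_n)$ and $T=\sqrt{Mr/2}$. By (3), every relevant $Q$ lies in $\mathcal Q(1)$. Put
$$
W(L)=\sup_{Q\in\mathcal Q(L)}\langle Q,Y\rangle\in[0,L],\qquad v(L)=\sup_{Q\in\mathcal Q(L)}\mathbb E\langle Q,Z\rangle^2 .
$$
If $Q_*$ attains $W(L)$, replacing $Z_n$ by a copy $Z_n'$ lowers $W(L)$ by at most $\langle Q_*,Z_n'\rangle/N$. Hence F2 gives
$$
\Pr\Big(W(L)>\mathbb EW(L)+2\sqrt{v(L)x/N}\Big)\le e^{-x}.\tag{7}
$$
Cauchy–Schwarz and independence give
$$
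\mathbb EW(L)\le\mathbb E\|Y\|_F\le\sqrt{\mathbb E\varrho^2/N}.\tag{8}
$$
Since $v(1)\le\mathbb E\varrho^2\le1$, these prove (6), and hence (5) for $p=2$. Assume from now on that $p>2$.

*Step 1: Expected supremum.* We claim that, with $t=\sqrt r\,L$,
$$
\mathbb EW(L)\le12\sqrt{h(t^\alpha)/N}.\tag{9}
$$
For $t\ge1$ this follows from (8). For $t<1$, set $\lambda=\Lambda(t^\alpha)\in[1,p-1]$, $\tau=t^{1-1/\lambda}$, and $K_j=4^{-j}t^{-1/\lambda}$. As $\mathbb E\varrho^{\lambda+1}\le1$,
$$
\mathbb E\big[\varrho^2\,1\{\varrho>K_j\}\big]\le K_j^{1-\lambda}=4^{j(\lambda-1)}\tau .
$$
Split $Z$ according to the events $\{\varrho>K_0\}$ and $\{K_j<\varrho\le K_{j-1}\}$, $j\ge1$. By the argument for (8), the first part contributes at most $\sqrt{\tau/N}$.

The mean of part $j$ is $\preceq\Sigma$, so Lemma 1 applies to it with $b=\sqrt{2/M}\,K_{j-1}$. Here $w=4^{1-j}\tau$ and $1+\sigma^2/w\le4^{j\lambda}$. Since $\sum_{j\ge1}2^{1-j}\sqrt j\le2\sqrt2$,
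$$
\mathbb EW(L)\le\sqrt{\frac\tau N}\Big(1+\sum_{j\ge1}2^{1-j}\sqrt{3j\lambda\ln4}\Big)\le7\sqrt{\frac{\lambda\tau}N}.
$$
If $\lambda=p-1$, then $\tau=t^\alpha$. Otherwise $\lambda=1+\alpha\ln(1/t)$, and
$$
\ln(\tau/t^\alpha)=(1/\lambda-1+\alpha)\ln(1/t)\le(\alpha/\lambda)\ln(1/t)\le1 .
$$
In both cases $\lambda\tau\le e\,h(t^\alpha)$, which proves (9).

*Step 2: Uniformity in $L$.* We peel over levels, as is standard in localization [19]. The usual fixed weights would cost an extra iterated logarithm when $p<\infty$, so ours depend on $\mathcal D$.

For $Q\in\mathcal Q(L)$, the function $f=\langle Q,Z\rangle$ satisfies $0\le f\le\varrho$ and $\mathbb Ef\le L$. Hölder's inequality therefore gives $v(L)\le L^\alpha$. Put $L_j=2^{-j/\alpha}$ and $a_j=2^jv(L_j)\le1$.

Suppose $p<\infty$. Let $F$ be the nonincreasing rearrangement of $\varrho$ under the measure $\varrho\,d\mathcal D$, so that $\int_0^\infty F^{p-1}=\mathbb E\varrho^p\le1$. Under this measure, $f/\varrho$ takes values in $[0,1]$ and has integral at most $L$. Thus $\mathbb Ef^2\le\mathbb E\varrho f\le\int_0^LF$. Hardy's inequality [20, Th. 327] yields
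$$
\int_0^\infty\Big(\frac{v(L)}{L^\alpha}\Big)^{p-1}\frac{dL}L\le\int_0^\infty\Big(\frac1L\int_0^LF\Big)^{p-1}dL\le\alpha^{1-p}\int_0^\infty F^{p-1}\le\alpha^{1-p}.
$$
On $[L_j,L_{j-1}]$ we have $v(L)/L^\alpha\ge a_j/2$, and this interval has logarithmic length $(\ln2)/\alpha$. Since $\alpha^{2-p}\le e$, we obtain
$$
\sum_{j\ge0}a_j^{p-1}\le2^{p-1}e/\ln2\le2^{p+1}.
$$

Now set $\pi_j=2^{-j-2}+2^{-p-2}a_j^{p-1}$, omitting the second term if $p=\infty$. Then $\sum_{j\ge0}\pi_j\le1$, and
$$
a_j\ln\frac1{\pi_j}\le\min\Big\{(j+2)\ln2,\ (p+2)\ln2+\frac{p-1}e\Big\}\le4\Lambda(2^{-j}).
$$
Apply (7) at $L_j$ with $x=u+\ln(1/\pi_j)$, and use (9). With probability at least $1-\delta$,
$$
W(L_j)\le16\sqrt{h(r^{\alpha/2}2^{-j})/N}+2\sqrt{2^{-j}u/N}\qquad\text{for all }j\ge0.\tag{10}
$$

*Step 3: Passing to the training error.* On the event (10), take any loadings with $\Delta>0$. Put $\ell=\bar g_N$ and $y=\max\{\ell,\Delta\}$, and choose $j$ with $L_{j+1}<\mathbb Eg\le L_j$. Since $\mathbb Eg\le2y$, we have $2^{-j}\le4y^\alpha$. Therefore
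$$
\Delta\le32\sqrt{h\big((\sqrt r\,y)^\alpha\big)/N}+4\sqrt{y^\alpha u/N}.
$$
If $y=\ell$, this proves (5). Otherwise $y=\Delta$, and one of the two terms is at least $\Delta/2$. If it is the second, then $\Delta\le64(u/N)^{1-1/p}$, because $1/(2-\alpha)=1-1/p$.

If it is the first, put $x=r/N$, $\xi=x^{1/2-1/p}$, and $z=\sqrt r\,\Delta$, so that $z^2\le2^{12}x\,h(z^\alpha)$. For $x\ge1$, this gives $\Delta\le64/\sqrt N=64h(\xi)/\sqrt N$. For $x<1$, either $z\le x^{1-1/p}$, or $z^\alpha>\xi^2$ and hence
$$
h(z^\alpha)\le z^\alpha\Lambda(\xi^2)\le2z^\alpha\Lambda(\xi).
$$
Both alternatives give $z\le2^{13}\Lambda(\xi)x^{1-1/p}$, that is, $\Delta\le2^{13}h(\xi)/\sqrt N$. ∎

The constant $C$ has not been optimized. Bound (6) already has the order of (2), with small constants and only fourth moments of the views. For fixed $p<\infty$, no logarithm of $N$ or $\ell$ remains in (5): up to factors depending on $p$, the rate is $\sqrt{\ell^\alpha\beta}+\beta^{1-1/p}$ with $\beta=(r^{\alpha/2}+u)/N$.

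*Remark 1.* Solutions of (1) satisfy $N\bar g_N=\mathrm{Tr}[\hat S(MP-P^2)\hat S^\top]\le M^2d/4$. The natural target is thus $N\Delta\to0$. Fix $M,d,\delta$, and let $D_*=NRB$ be large. Bound (2) requires $N\gg D_*^2$ in the worst case. Bound (5) requires only $N\gg D_*\ln D_*$ for bounded views, and $N\gg D_*^{p/(p-1)}$ for fixed finite $p$.

## IV. Tightness of the Generalization Bound

A bound that holds for all loadings could be loose for those returned by (1). The next theorem rules this out. Its data model refines the coupon-collector example familiar from matrix concentration [17], and its graph steers GMCCA toward undersampled coordinates.

**Theorem 2.** *There are universal constants $c,N_0>0$ with the following property. Let $p\in[2,\infty]$, $M\ge2$, $d\ge1$, $N\ge N_0$, $\ell\in(0,1]$, $\gamma>0$, and $e^{-N}\le\delta\le1/5$. Then there exist*

- *a symmetric, finitely supported law $\mathcal D$ and linear views;*
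- *constants $R\ge\|\varrho\|_{L^p(\mathcal D)}$ and $B>0$, and an integer $1\le d'\le d$; and*
- *a rule that builds an unweighted graph from an i.i.d. sample,*

*such that the following holds with probability greater than $\delta$. Problem (1) with $d'$ components has an optimal $\hat S$ that is unique up to rotation, and its loadings $\hat U_m$ satisfy*
$$
B_U\le B,\qquad\bar g_N\le\ell RB,\qquad\Delta\ge c\,RB\,\Phi(\ell).
$$

*Proof.* Take $N_0=e^{20}$. It suffices to attain each term of (4) by a separate construction. The parameters are an integer $k=d'M'$ with $d'\le d$ and $M'\le M$, and reals $\lambda\ge1$ and $y\ge k\lambda/N$. Put $\mu=Ny/k\ge\lambda$.

*Step 1: Coordinates.* The views are disjoint blocks of coordinates of $\check s$, and unused views are zero. Each source is either zero or a multiple of one basis vector $e_j$, with a uniform sign. All coordinates are of the same type, determined by $\mu$.

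- *Type I, $\mu\ge16\lambda$.* The values $\pm e_j$ have total probability $\mu/N$. Call $j$ good if its number of occurrences lies in $[\mu-2\sqrt{\mu\lambda},\ \mu-\sqrt{\mu\lambda}]$. Set $\nu=\mu$.
- *Type II, $\mu<16\lambda$.* The values $\pm e_j$ have total probability $\lambda/N$, and $\pm\epsilon e_j$ have total probability $1/N$, where $0<\epsilon<1$. Call $j$ good if the former never occur and the latter occur exactly once. Set $\nu=\epsilon^2$.

Each coordinate is nonzero with probability $q\le2y/k$. Let $G_j$ be its sum of squares over the sample. A good coordinate satisfies
$$
\nu/2\le G_j\le\nu,\qquad\mathbb EG_j-G_j\ge\sqrt{\mu\lambda}/4.\tag{11}
$$

If $q\le1/2$, then $j$ is good with probability at least $e^{-10\lambda}$. In Type II, this probability is $(1-q)^{N-1}\ge e^{-4\lambda}$. In Type I, the binomial mass at $0<n<N$ is at least $(8n)^{-1/2}e^{-N\,\mathrm{kl}(n/N\|q)}$, where $\mathrm{kl}$ is the binary relative entropy [21, Lemma 17.5.1]. The good interval contains at least $\frac34\sqrt{\mu\lambda}$ integers, on which $N\,\mathrm{kl}\le2(n-\mu)^2/\mu\le8\lambda$. Its mass is therefore at least $\frac34\sqrt{\lambda/8}\,e^{-8\lambda}\ge e^{-10\lambda}$. Letting $N\to\infty$ with $\mu,\lambda$ fixed gives the same bound for Poisson counts.

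*Step 2: Layouts.* Layout A requires $k=1$ and $y\le1/4$. It has a single coordinate, which is good with probability at least $e^{-10\lambda}$.

Layout B requires $\lambda\le p$ and $e^{13\lambda}y\le1/8$. Each of $M'$ views has $4d'$ groups of $\lceil e^{10\lambda}\rceil$ coordinates. A source is nonzero with probability at most $16e^{10\lambda}y\le e^{13\lambda}y\le1/8$, and it falls in a given group with probability $\theta\le1/32$.

The total variation distance between $\mathrm{Bin}(N,\theta)$ and $\mathrm{Poisson}(N\theta)$ is at most $\theta$ [22]. Poisson splitting makes the counts within a group independent. Hence each group contains a good coordinate with probability at least $1-1/e-1/32>1/2$. The number of such groups is at most $4k$ and has mean at least $2k$, so it is at least $k$ with probability at least $1/3$. With probability at least $1/3-1/8>1/5$, the sample also contains a zero source.

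In both layouts,
$$
\|\varrho\|_{L^p}\le R:=e^{13}\sqrt{M-1}\;y^{1/p}.
$$

*Step 3: The graph.* On the events just described, select $k$ good coordinates, at most one per group. List them by view and deal them cyclically into sets $J_1,\dots,J_{d'}$. Each set has $M'$ elements, of which at most four belong to any one view.

For every observed coordinate, choose one sample where it is nonzero as its representative. Join the representatives of each $J_i$ by a path, and join all other representatives to one zero sample.

The rows $x^j$ of the data matrices have disjoint supports, so $P$ is the orthogonal projector onto their span. Consequently $P-\gamma L_{\mathcal G}\preceq I$, and its eigenspace for the eigenvalue one is $\mathrm{range}(P)\cap\ker L_{\mathcal G}$. A combination $\sum_jc_jx^j$ of observed coordinates lies in this space exactly when $c_j=0$ for unselected $j$ and the combination is constant along each path. The space has dimension $d'$, which proves uniqueness.

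Rotations change neither $g$ nor $B_U$, so we use the disjointly supported basis indexed by the $J_i$. The loading of coordinate $j\in J_i$ in column $i$ is $c_j$, and all other loadings vanish. The nonzero entries of good coordinates have a common modulus. Thus, by (11),
$$
c_j^2=\Big(\sum_{j'\in J_i}G_{j'}\Big)^{-1}\in\Big[\frac1{M'\nu},\frac2{M'\nu}\Big].
$$
The matrices $\hat U_m^\top\hat U_m$ are diagonal. Together they have at most $k$ nonzero entries, each at most $8/(M'\nu)$. Since $B_U^2\le2(M-1)\sum_m\|\hat U_m^\top\hat U_m\|_F^2$,
$$
B_U\le B:=\frac{12\sqrt{(M-1)k}}{M'\nu}.
$$
On the support of $\mathcal D$, we have $g(\check s)=(M-1)\sum_jc_j^2\langle\check s,e_j\rangle^2$. Hence $\bar g_N=(M-1)d'/N$, and (11) gives $\Delta\ge(M-1)k\sqrt{\mu\lambda}/(4M'\nu N)$. Dividing by $RB$,
$$
\frac{\bar g_N}{RB}\le\frac{\sqrt k\,\nu}{Ny^{1/p}},\qquad\frac\Delta{RB}\gtrsim\sqrt{\frac{\lambda y^{1-2/p}}N}.\tag{12}
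$$
Write $p'=p/(p-1)$. In Type II, a small $\epsilon$ ensures $\bar g_N\le\ell RB$. In Type I, the condition $y\le(\sqrt k\,\ell)^{p'}$ does so. The training error requirement can therefore be met whenever
$$
y=k\lambda/N\qquad\text{or}\qquad y\le(\sqrt k\,\ell)^{p'}.\tag{13}
$$

*Step 4: The first two terms of (4).* For $\ell'\in\{0,\ell\}$, let $k_0=\min\{r,\ e^{-20}N,\ \ell'^{-2}\}\ge1$, with $0^{-2}=\infty$. Choose $(d',M')=(\lfloor k_0\rfloor,1)$ if $k_0\le d$, and $(d,\lfloor k_0/d\rfloor)$ otherwise. Then $k_0/2\le k\le k_0$. Set
$$
y_0=\max\Big\{e^{-20}(\sqrt k\,\ell')^{p'},\frac kN\Big\},\quad
\lambda=\min\Big\{p-1,\frac1{20}\ln\frac1{y_0}\Big\},\quad
y=\max\Big\{y_0,\frac{k\lambda}N\Big\}.
$$
Here $y_0\le e^{-20}$, so $\lambda\ge1$, and (13) holds. Layout B applies because $y\le\lambda y_0\le\lambda e^{-20\lambda}$. Also $\Lambda(y_0^a)\le21\lambda$ for every $a\in[0,1]$.

For $\ell'=\ell$, we have $y_0\gtrsim\min\{1,\sqrt r\,\ell\}^{p'}$. Since $p'(1-2/p)=\alpha$,
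$$
\lambda y^{1-2/p}\gtrsim h(y_0^{1-2/p})\gtrsim h\big((\sqrt r\,\ell)^\alpha\big).
$$
For $\ell'=0$, we have $y=\lambda y_0$ and $y_0\gtrsim\min\{1,r/N\}$. Since $\lambda^{1/p}\le2$,
$$
\sqrt{\lambda y^{1-2/p}}\ge\tfrac12\lambda y_0^{1/2-1/p}\gtrsim h\big((r/N)^{1/2-1/p}\big).
$$
By (12), each of the first two terms is attained with probability greater than $1/5$.

*Step 5: The last two terms of (4).* If $u<20$, they are at most a constant times the first two, because $h(z)\ge\min\{z,1\}$. If $20\le u\le N$, use Layout A with $\lambda=u/20$ and $y=\max\{\ell^{p'}/4,\ \lambda/N\}$. Then (13) holds, and the success probability is at least $e^{-u/2}>\delta$. By (12),
$$
\Delta/(RB)\gtrsim\sqrt{\ell^\alpha u/N}+(u/N)^{1-1/p}.\qquad∎
$$

Thus, among bounds that depend only on these parameters and are nondecreasing in $\ell$ and $d$, (5) can be improved by at most a constant factor. For $\gamma=0$, the constructed loadings remain optimal, although uniqueness may be lost.

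## V. A Graph-Aware Generalization Bound

The graph in Theorem 2 is adversarial. This section shows what a structured graph gains under additional assumptions. Invertible linear changes of the views preserve $P$, and they preserve the learned function $g$ when the $X_m$ have full row rank. We therefore work with whitened views.

Let $\psi_0$ be a fixed map from sources to $\mathbb R^{D_0}$, such as the normalized indicators of $D_0$ classes. Let $X_0$ be its data matrix, and let $\Pi$ project onto the row space of $X_0$. Define
$$
\Sigma_{mm'}=\mathbb E\psi_m\psi_{m'}^\top,\qquad
\chi^2=\max_{1\le m\le M}\mathbb E\|\Sigma_{m0}^\top\psi_m\|^4,\qquad
\vartheta=\frac{\|\hat S(I-\Pi)\|_F}{\sqrt d}\le1 .
$$

**Theorem 3.** *Assume that i) the sources are i.i.d.; ii) $\Sigma_{mm}=I$ and $\|\psi_m\|^2\le D$ for $0\le m\le M$; and iii) $\eta=\sqrt{D\ln(MD/\delta)/N}$ is below a small universal constant. With probability at least $1-\delta$, for every graph and every $\gamma$, the solutions of (1) satisfy*
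$$
N\Delta\lesssim M^2d\,(\eta^2+\eta\vartheta)+M^2\chi\sqrt{\frac{d\ln(2/\delta)}N}.\tag{14}
$$
*On the same event, if $D_0\ge d$, $L_{\mathcal G}\Pi=0$, and $L_{\mathcal G}\succeq\mu_{\mathcal G}(I-\Pi)$ with $\gamma\mu_{\mathcal G}>0$, then $\vartheta\le M/(\gamma\mu_{\mathcal G})$.*

*Proof.* Let $\hat\Sigma_{mm'}=X_mX_{m'}^\top/N$. All dimensions are at most $D$. Each centered summand has norm at most $2D$ and matrix variances of norm at most $D$. The matrix Bernstein inequality [17, Th. 1.6] gives
$$
\Pr\big(\|\hat\Sigma_{mm'}-\Sigma_{mm'}\|\ge x\big)\le2D\exp\Big(-\frac{Nx^2}{2D+4Dx/3}\Big).
$$
With probability at least $1-\delta/2$, all these deviations, for $0\le m,m'\le M$, are therefore $\lesssim\eta$ and at most $1/2$.

Write $\hat S^\top=X_0^\top A/\sqrt N+E$ with $E=(I-\Pi)\hat S^\top$. Since $A^\top\hat\Sigma_{00}A\preceq I$, we have $\|A\|\le\sqrt2$. Moreover,
$$
\sqrt N\,\hat U_m=\hat\Sigma_{mm}^{-1}\big(\hat\Sigma_{m0}A+X_mE/\sqrt N\big).
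$$
Because $\|\Sigma_{m0}\|\le1$ and $\|X_m\|^2\le3N/2$, it follows that
$$
\|\sqrt N\,\hat U_m-\Sigma_{m0}A\|_F\lesssim\sqrt d\,(\eta+\vartheta),\qquad\|\Sigma_{m0}A\|_F\le\sqrt{2d}.
$$
The gap is a sum over pairs of quadratic forms in the loadings, whose matrices have norm $\lesssim\eta$. Hence $N\Delta$ differs from the gap of the loadings $\Sigma_{m0}A$ by $\lesssim M^2d\,\eta(\eta+\vartheta)$.

The latter is the gap of the common loading $A$ on the fixed views $\Sigma_{m0}^\top\psi_m$. Apply (6) to these views at confidence $1-\delta/2$, with $R\lesssim M\chi$ and $B\lesssim M\sqrt d$. This proves (14).

The last claim follows from an argument of Davis–Kahan type [23]. The quadratic form of $P-\gamma L_{\mathcal G}$ is nonnegative on the range of $\Pi$, which has dimension $D_0\ge d$. Its $d$ leading eigenvalues are thus nonnegative. For a unit eigenvector $s$ with eigenvalue $\omega\ge0$,
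$$
(\gamma L_{\mathcal G}+\omega I)(I-\Pi)s=(I-\Pi)Ps .
$$
Since $\|P\|\le M$, we obtain $\|(I-\Pi)s\|\le M/(\gamma\mu_{\mathcal G})$. ∎

*Remark 2.* The Laplacian conditions hold when the connected components of the graph are the classes, as with the within-class graphs in the classification tests of [1]. Fix $M,d,\delta,D_0$, and suppose that unit projections of the views have bounded fourth moments, so that $\chi=O(1)$. As $D$ grows, the three guarantees compare as follows.

| Bound | Order of the bound on $N\Delta$ | At $D=\sqrt N$, ignoring logarithms |
|---|---|---|
| [1, Th. 1] | $D/\sqrt N$ | $1$ |
| Theorem 1 | $\sqrt{(D\ln D)/N}$ | $N^{-1/4}$ |
| Theorem 3, with $\gamma\mu_{\mathcal G}\ge M/\eta$ | $(D\ln D)/N+1/\sqrt N$ | $N^{-1/2}$ |

No optimality is claimed for (14).

## VI. Dual and Kernel GMCCA

Theorem 1 holds for all loadings and does not involve the dimensions $D_m$. It therefore covers the dual GMCCA of [1] directly. Empirical centering is handled by appending a constant coordinate to each view and computing $R$ and $B$ for the augmented views. Kernel GMCCA requires only a limiting argument.

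**Corollary 1.** *Theorem 1 remains valid when the views take values in separable Hilbert spaces.*

*Proof.* Project each view onto its first $i$ basis vectors. This increases neither $\varrho$ nor $B_U$. Theorem 1 holds for the projected views on an event $\mathcal E_i$ of probability at least $1-\delta$, and $\limsup_i\mathcal E_i$ also has probability at least $1-\delta$. For any loadings, the projected disagreements converge pointwise to $g$ and are dominated by $B\varrho$. On $\limsup_i\mathcal E_i$, pass to the limit along the indices for which $\mathcal E_i$ occurs, using the continuity of $\Phi$. ∎

## VII. Conclusions

The worst-case generalization gap of GMCCA was determined up to a universal constant, for bounded views and for every moment order $p\ge2$. The upper bound allows non-identically distributed sources, data-dependent graphs, and kernel features. The lower bound is attained by GMCCA solutions. Under additional assumptions, a Laplacian spectral gap was shown to reduce the bound polynomially. Sharp numerical constants, and the exact rate for nearest-neighbor graphs built from the views, remain open.
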